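\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{Asymptotic LOCC convertibility of four-partite\\ pure states is undecidable}
\author{Claude}
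\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate at which one multipartite pure state can be converted into another by local operations and classical communication (LOCC). For two parties it is given by an entropy formula. For four or more parties we show that no algorithm decides whether the rate is at least one, even when the local dimensions are fixed and the target is a fixed collection of maximally entangled pairs. The rate is also not definable in any o-minimal structure, which rules out single-letter formulas. Both statements hold for conversion with vanishing error, and for exact conversion with subexponentially decaying success probability, which is the order described by the asymptotic LOCC spectrum. They follow from a universality theorem: every effectively closed subset of $[0,1]$ is the set of parameters at which a suitable algebraic curve of states reaches rate one. At all other parameters the fidelity decays exponentially, even under separable operations. The proof reads an entropy-conserving protocol backwards as a strategy for a Bell experiment. It does not cover three parties, and it does not show that the rates are hard to approximate.
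\end{abstract}

\section{Introduction}

Suppose that $k$ parties share many copies of a pure state $\psi$ and want as many copies as possible of a pure state $\phi$, using LOCC. Let $R(\psi,\phi)$ be the optimal rate when the error must tend to zero \cite{BPRST}. Let $E^*(r,\psi,\phi)$ be the optimal rate when the output must be exact and the success probability on $n$ copies may be as small as $2^{-rn-o(n)}$. For $k=2$, the first rate is the ratio of the entanglement entropies \cite{BBPS}. For the second, Jensen and Vrana \cite{JV} proved that
\begin{equation}\label{eq:bip}
E^*(r,\psi,\phi)=\inf_{\alpha\in[0,1)}\frac{r\alpha+\log\sum_ip_i^\alpha}{\log\sum_iq_i^\alpha},
\end{equation}
where $p$ and $q$ are the Schmidt distributions. They derived this from a formula for any number of parties, modelled on Strassen's theory \cite{Str}:
\begin{equation}\label{eq:dual}
E^*(r,\psi,\phi)=\inf_{f\in\Delta(\cS_k)}\frac{r\alpha(f)+\log f(\psi)}{\log f(\phi)}.
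\end{equation}
Here $\Delta(\cS_k)$ is a set of monotones called the asymptotic LOCC spectrum. Vrana \cite{Vcont} obtained a similar formula for $R$.

The purpose of such a duality is to find the monotones and so obtain a formula like \eqref{eq:bip}. Some nontrivial spectral points are known \cite{CVZ,Vfam}. It was recently shown that no finite set of states reversibly generates all tripartite pure states \cite{GWQ,Cur}. This still leaves room for an explicit formula in each fixed dimension.

We show that for $k\ge4$ there is none. For every effectively closed set $Z\subseteq[0,1]$, Theorem~\ref{thm:main} gives a curve of states $\psi_s$ and a product $\phi$ of maximally entangled pairs such that
\begin{equation}
E^*(0,\psi_s,\phi)\ge1\quad\iff\quad R(\psi_s,\phi)\ge1\quad\iff\quad s\in Z.
\end{equation}
Asymptotic convertibility is therefore undecidable in fixed dimension (Corollary~\ref{cor:undec}). Moreover, neither the rates nor the spectrum can be described by entropies, matrix functions and finite-dimensional optimizations (Corollary~\ref{cor:formula}).

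Undecidability is known for other quantum problems. The closest results are the undecidability of membership for quantum correlations of constant size, due to Fu, Miller and Slofstra \cite{FMS}, and the recent uncomputability of the quantum capacity \cite{Cap}; see also \cite{BMZ}. In those settings the players cannot communicate, or part of the system is lost to an environment. In pure-state LOCC every system belongs to a cooperating party, and classical communication is free and two-way. We know of no earlier undecidability result for asymptotic rates in this setting.

The idea is as follows. We choose $\psi_s$ and $\phi$ so that three parties $A,B,C$ have the same local entropies in both. In a protocol of rate one these three can then do little more than apply unitaries on the instructions of the fourth party $D$. Read backwards, with $D$ traced out, such a protocol prepares the marginal of $\psi_s$ from that of $\phi$ \emph{without communication}. We take the marginal of $\psi_s$ to be the record of a Bell experiment between $A$ and $B$, with $C$ holding the questions. The correlations of \cite{FMS} are not enough for this, because $\phi$ must pay for the entanglement that the experiment consumes. In Section~\ref{sec:corr} we construct a correlation that encodes an infinite computation in a state of finite entropy. In Section~\ref{sec:yes} we convert its strategy into an inequality valid at every spectral point. Section~\ref{sec:no} proves the converse.

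Several ingredients come from earlier work. Smolin, Verstraete and Winter \cite{SVW} built pure-state protocols from preparations of a marginal, and we use state merging \cite{HOW} for the same purpose. Giving the questions to a third party is Fritz's triangle construction \cite{Fri}. The interleaved matchings with geometric weights come from Coladangelo and Stark \cite{CS}. We hide the computation by randomized tableaux \cite{Bar,Kil,DFKNS}; zero knowledge was used for nonlocal games in \cite{CoS}. The converse adapts parallel repetition for free games \cite{ChS,JPY}. It also truncates the singular values of product Kraus operators, as is done in \cite{GWQ}.

The dimensions we need are very large. We leave open the case of three parties, decidability at a fixed exponent $r>0$, and whether the rates can be approximated by an algorithm.

\section{Rates and the main theorem}

Hilbert spaces are finite dimensional unless we say otherwise, and logarithms are to base two. We write $\Phi_{ij}(d)$ for the normalized maximally entangled state of rank $d$ between parties $i$ and $j$, and $H_\beta$ for the R\'enyi entropy of order $\beta$.

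The spectrum $\Delta(\cS_k)$ consists of the nonnegative functions on unnormalized $k$-partite vectors that are additive under $\oplus$, multiplicative under $\otimes$, equal to one on product unit vectors, and nonincreasing under trace-nonincreasing LOCC. For unit vectors, $\psi\gtrsim\phi$ means that $\psi^{\otimes n}$ and $o(n)$ GHZ states can be converted exactly into $\phi^{\otimes n}$ with probability $2^{-o(n)}$. We use the following two results.

\begin{theorem}[Jensen and Vrana \cite{JV}]\label{thm:JV}
We have $\psi\gtrsim\phi$ if and only if $f(\psi)\ge f(\phi)$ for all $f\in\Delta(\cS_k)$. Each $f$ has an order $\alpha\in[0,1]$ such that $f(\sqrt p\,\xi)=p^\alpha f(\xi)$ for $p>0$. If $\alpha>0$, then $F=f^{1/\alpha}$ satisfies $\sum_iF(K_i\xi)\le F(\xi)$ whenever the $K_i$ act on one party and $\sum_iK_i^*K_i\le I$.
\end{theorem}

\begin{theorem}[Vrana \cite{Vcont}]\label{thm:V}
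If a sublinear number of GHZ states is supplied, the vanishing-error rate from $\psi$ to $\phi$ is the infimum of $\cE(\psi)/\cE(\phi)$. The infimum is over the functions $\cE$ on pure states that are additive, asymptotically continuous, monotone on average under LOCC, equal to one on the GHZ state, and nonzero on $\phi$.
\end{theorem}

Each of our source states can be converted deterministically into a GHZ state, so the sublinear supply does not affect the rates.

\begin{definition}
A set $Z\subseteq[0,1]$ is \emph{effectively closed} if some algorithm enumerates open intervals with rational endpoints whose union meets $[0,1]$ exactly in $[0,1]\setminus Z$.
\end{definition}

A map is \emph{separable} if it has Kraus operators that are tensor products over the parties. Every LOCC map is separable.

\begin{theorem}\label{thm:main}
Let $k\ge4$ and let $Z\subseteq[0,1]$ be effectively closed. There are orthonormal $k$-partite vectors $\psi^0,\psi^1,\psi^2$ with real algebraic amplitudes, and a tensor product $\phi$ of maximally entangled states between pairs of parties, such that
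\[
\psi_s=\sqrt{1-s}\,\psi^0+\sqrt{s-s^2}\,\psi^1+s\,\psi^2\qquad(0\le s\le1)
\]
has the following properties.
\begin{enumerate}
\item[(a)] If $s\in Z$, then $\psi_s\gtrsim\phi$ and $E^*(0,\psi_s,\phi)=R(\psi_s,\phi)=1$.
\item[(b)] If $s\notin Z$, there is $\gamma>0$ such that, for all large $n$, all $m\ge(1-\gamma)n$ and all separable trace-nonincreasing maps $\Lambda$,
\[
\bra{\phi^{\otimes m}}\,\Lambda\big(\proj{\psi_s}^{\otimes n}\big)\,\ket{\phi^{\otimes m}}\le2^{-\gamma n}.
\]
In particular $\psi_s\not\gtrsim\phi$, $R(\psi_s,\phi)<1$, and $E^*(r,\psi_s,\phi)<1$ for $0\le r<\gamma$.
\end{enumerate}
\end{theorem}

It suffices to prove this for four parties $A,B,C,D$. Any further party is given an EPR pair with $D$ in both source and target, and is merged with $D$ in the proof of (b).

\begin{corollary}\label{cor:undec}
For each $k\ge4$ there are fixed local dimensions and a fixed target $\phi$ for which each of the following is undecidable, given a unit vector $\psi$ with algebraic amplitudes: whether $\psi\gtrsim\phi$, whether $E^*(0,\psi,\phi)\ge1$, and whether $R(\psi,\phi)\ge1$.
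\end{corollary}

\begin{proof}
The set $Z=\{0\}\cup\{2^{-e}:\text{the $e$-th Turing machine never halts}\}$ is effectively closed. The amplitudes of $\psi_{2^{-e}}$ are algebraic and can be computed from $e$.
\end{proof}

An expansion of the real field is \emph{o-minimal} if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field with exponentiation is o-minimal \cite{Wil}. Any formula built from arithmetic, exponentials, logarithms, eigenvalues, and finitely many suprema and infima over definable finite-dimensional sets is definable in it. Formula \eqref{eq:bip} is an example.

\begin{corollary}\label{cor:formula}
For each $k\ge4$ there are fixed local dimensions and a fixed target $\phi$ such that none of the functions
\[
\psi\mapsto R(\psi,\phi),\qquad\psi\mapsto E^*(0,\psi,\phi),\qquad(r,\psi)\mapsto E^*(r,\psi,\phi)\quad(r>0)
\]
is definable in an o-minimal expansion of the real field. Furthermore, no family of spectral points whose values in these dimensions are given by such a definable function of the parameter and the state suffices to determine $\gtrsim$ there.
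\end{corollary}

\begin{proof}
Take $Z=\{0\}\cup\{2^{-e}:e\ge1\}$, and dimensions large enough to contain $\psi_s$ and $\phi$. In each case $Z$ would be definable. For the third function, use $Z=\{s:E^*(r,\psi_s,\phi)\ge1\text{ for all }r>0\}$. But $Z$ is not a finite union of points and intervals.
\end{proof}

\section{A correlation that encodes a computation}\label{sec:corr}

From now on $Z$ is fixed. Given a finite question set $X$ and an answer space $\cO$, a \emph{strategy} consists of a finite-dimensional bipartite state $\sigma$ and local channels $\Lambda_x,\Gamma_y$ with output $\cO$, for $x,y\in X$. Its \emph{correlation} is the family of states $(\Lambda_x\otimes\Gamma_y)(\sigma)$. Let $\cQ$ be the closure of the set of these correlations. It is compact and convex. This section proves the following.

\begin{proposition}\label{prop:corr}
There are $X$ and $\cO$, families $(\rho^i_{xy})_{x,y\in X}$ of states on $\cO\otimes\cO$ with real algebraic entries for $i=0,1,2$, and a distribution $q$ on a countable set with $\sum_cq_c^\beta<\infty$ for all $\beta>0$, such that
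\[
\rho_{xy}(s)=(1-s)\rho^0_{xy}+(s-s^2)\rho^1_{xy}+s^2\rho^2_{xy}
\]
has the following properties.
\begin{enumerate}
\item[(i)] Its marginals are states $\rho_x$ and $\rho_y$ with rational eigenvalues, each depending only on the indicated question.
\item[(ii)] If $s\in Z$, it is obtained by applying local channels $\Lambda_x,\Gamma_y$ to $\tau=\sum_c\sqrt{q_c}\ket{cc}$.
\item[(iii)] If $s\notin Z$, then $(\rho_{xy}(s))\notin\cQ$.
\end{enumerate}
\end{proposition}

\paragraph{Tiles.}
Take a Turing machine with a one-sided tape that starts with its head in cell $0$ and bits $a_1,a_2,\dots$ in the other cells, and that halts exactly when
\[
\operatorname{val}(a):=\sum_{l\ge1}2^{-l}a_{2l-1}\notin Z.
\]
Such a machine reads more and more bits while enumerating the intervals. Include the head and its state in the tape symbols. Each symbol at time $j+1$ is then a function of three neighbouring symbols at time $j$, with a wall symbol in position $-1$. Add a track carrying one \emph{mark}, which starts in cell $0$ and moves right at each step, independently of the other tracks.

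We draw the computation on $\N^2$, where $\N=\{0,1,\dots\}$ and cell $(i,j)$ is position $i$ at time $j$. The \emph{type} $\vartheta(i)$ is $0$ if $i=0$, is $1$ if $i$ is odd, and is $2$ otherwise. A \emph{tile} has a label on each of its four edges. The lower and upper labels each consist of a bit and a symbol. The left and right labels each consist of a bit and an ordered pair of symbols. A tile is \emph{admissible} for the types $(\vartheta_1,\vartheta_2)$ if the following hold.
\begin{enumerate}
\item The lower and upper bits have the same value $a$, and the left and right bits have the same value $b$. If the lower symbol is marked, then $a=b$.
\item The lower symbol is the second symbol of the left label and the first symbol of the right label. The upper symbol is obtained by the machine's rule from the three symbols appearing on the left and right. If $\vartheta_1=0$, the leftmost of these is the wall.
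\item If $\vartheta_2=0$, the lower symbol is the initial one: the marked start symbol if $\vartheta_1=0$, and the unmarked input bit $a$ otherwise.
\item The lower symbol does not contain the halting state.
\end{enumerate}
If $\operatorname{val}(a)\in Z$, the computation gives an admissible tiling with bit $a_i$ in column $i$ and bit $a_j$ in row $j$, where $a_0=0$.

A \emph{fractional tiling} assigns to each cell a probability distribution on the tiles admissible for its types, in such a way that adjacent cells induce the same distribution on their common edge.

\begin{lemma}\label{lem:frac}
In a fractional tiling, the lower symbol of $(i,j)$ is surely marked if $i=j$, and surely unmarked otherwise. If the bits $a$ of the cells $(i,0)$ with $1\le i\le L$ are deterministic, then the lower symbols of the cells with $i+j\le L$ are surely those of the computation on these bits.
\end{lemma}

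\begin{proof}
Use induction on $j$, starting from rule 3. If three consecutive lower symbols are deterministic, then rule 2 and agreement on edges make the upper symbol of the middle cell deterministic and correct. The same argument applies to the mark track alone.
\end{proof}

The horizontal neighbours in $\N^2$ form two matchings. The matching $u_1$ joins columns $2l$ and $2l+1$, and $v_1$ joins columns $2l-1$ and $2l$. We assign the left boundary edges to $v_1$. Define $u_2$ and $v_2$ in the same way for rows. Each cell has one edge in each matching $g$, and we write its label as a bit string $z^g$. We also define
\[
(e_1,e_2)=\begin{cases}(a,ab)&\text{if }\vartheta_1=\vartheta_2=1,\\(0,0)&\text{otherwise.}\end{cases}
\]
The types together with $e_1,e_2$ are the \emph{public data} of the cell.

\paragraph{Variables.}
The correlation must be known without running the machine, so we hide everything except the public data. Write each bit of each $z^g$ as the sum modulo two of nine \emph{shares}. Write each of $e_1,e_2$ as the sum of five shares. The shares and the two types are the \emph{inputs}. They are \emph{valid} if they describe an admissible tile with the correct $e_1,e_2$.

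By Barrington's theorem \cite{Bar}, there are permutations $\mathsf g^0_1,\dots,\mathsf g^0_w\in S_5$, each a function of one input, whose product is $1$ exactly when the inputs are valid. Introduce further $S_5$-valued variables subject to
\begin{equation}\label{eq:tableau}
\mathsf g^m_l=(\mathsf h^m_{l-1})^{-1}\mathsf g^{m-1}_l\mathsf h^m_l\quad(1\le m\le9),\qquad\mathsf k_l=\mathsf k_{l-1}\mathsf g^9_l,\qquad\mathsf k_w=1,
\end{equation}
where $\mathsf h^m_0=\mathsf h^m_w=\mathsf k_0=1$. The \emph{variables} are the inputs and all $\mathsf g^m_l,\mathsf h^m_l,\mathsf k_l$. The \emph{constraints} are \eqref{eq:tableau} and the definitions of the $\mathsf g^0_l$. Each constraint involves at most four variables, and together they imply that the inputs are valid.

To \emph{encode} an admissible tile with given types, choose uniformly all the free $\mathsf h^m_l$ and all but the last share of each shared bit. We denote this choice by $\omega\in\Omega$. It determines the other variables, and all constraints then hold.

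\begin{lemma}\label{lem:hide}
In the encoding, the joint law of any eight variables depends only on the public data. The joint law of any four depends only on the types.
\end{lemma}

\begin{proof}
For some $m$, none of the chosen variables is of the form $\mathsf h^m_l$. Given the inputs and the earlier layers, the row $\mathsf g^m$ is uniform among rows with product $1$. So this row and all later variables are independent of the inputs and the earlier layers, with a fixed law. Each earlier variable is a function of at most one input and of the $\mathsf h^{m'}$ with $m'<m$. The law is therefore determined by that of at most eight, respectively four, inputs. Any proper subset of the shares of a bit is uniform and independent of everything else in the inputs outside that sharing.
\end{proof}

Define a law $\mathbb P_s$ on the variables as follows. The two types are independent and uniform. If both are $1$, then $(e_1,e_2)$ is $(0,0)$, $(1,0)$ or $(1,1)$ with probability $1-s$, $s-s^2$ or $s^2$. For each resulting value of the public data fix one admissible tile, and encode it. Such tiles exist, since a single tile need not extend to a tiling.

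\paragraph{Questions.}
We introduce one \emph{register} for each variable and each matching. It has a Hilbert space with a distinguished basis, an algebra of observables, and a \emph{reading}, which is a random basis label under $\mathbb P_s$.
\begin{itemize}
\item For a variable, the basis consists of its values, the algebra is diagonal, and the reading is the variable.
\item For $u_\nu$, where $\nu=1,2$, the space is $\C^2$ and the algebra is $M_2$. The reading is $1$ if $\vartheta_\nu=1$ and $0$ otherwise.
\item For $v_\nu$, the space is $\C^3$ and the reading is $\vartheta_\nu$. The algebra is $\C\oplus M_2$, with blocks $\{0\}$ and $\{1,2\}$.
\end{itemize}
A \emph{question} is one of the following sets of registers: between one and four variables; one matching; one horizontal and one vertical matching; or a matching $g$ together with one share of a bit of $z^g$. Let $\cO$ be the tensor product of all registers. Registers that are not asked for are put in a fixed basis state.

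We define $\rho_{xy}(s)$ as a tensor product. For each matching that belongs to both $x$ and $y$, the two copies of its register are in the state
\[
\tfrac13\big(\sqrt2\ket{00}+\ket{11}\big)\big(\sqrt2\bra{00}+\bra{11}\big)\quad\text{or}\quad\tfrac13\proj{00}+\tfrac13\big(\ket{11}+\ket{22}\big)\big(\bra{11}+\bra{22}\big),
\]
for $u_\nu$ and $v_\nu$ respectively. The remaining registers are in the diagonal state given by the joint law of their readings under $\mathbb P_s$. This has the required dependence on $s$.

\begin{proof}[Proof of Proposition~\ref{prop:corr}(i) and (ii)]
The readings in a question that contains a matching are independent. So $\rho_x$ is the law of the readings in $x$. It is rational, and it does not depend on $s$ by Lemma~\ref{lem:hide}. This proves (i).

For (ii), put
\[
p_0=\tfrac13,\qquad p_{2l-1}=p_{2l}=\tfrac13\,2^{-l}\quad(l\ge1),\qquad q_{i,j,\omega}=p_ip_j/|\Omega|.
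\]
Choose $a$ with $\operatorname{val}(a)=s$, and encode every cell of its tiling using the same $\omega$. Each variable becomes a diagonal observable on $\ell^2(\N^2\times\Omega)$. Represent $\ket1\bra0$ in the algebra of $u_\nu$ by $\sum_l\ket{2l+1}\bra{2l}$, and $\ket2\bra1$ in the algebra of $v_\nu$ by $\sum_{l\ge1}\ket{2l}\bra{2l-1}$, both acting on coordinate $\nu$. The shares of $z^g$ agree at the two ends of a $g$-edge, so the algebras in any one question commute. For question $x$, each player uses the channel dual to this representation composed with the pinching onto the algebra of $x$.

Under $q$ the types are independent and uniform. Given that both are $1$, the bits $a$ and $b$ are independent and equal to $1$ with probability $s$. By Lemma~\ref{lem:hide}, any eight variables therefore have the law $\mathbb P_s$.

A matrix unit acts as a partial translation of the grid. A product of one matrix unit from each player has zero expectation in $\tau$ unless both move a cell along the same edges. If $x$ and $y$ have no matching in common, the output is thus diagonal and correct. Suppose they share a matching $g$. Their other registers are perpendicular matchings or at most two shares of $z^g$. The readings of these are constant along $g$-edges and independent of the coordinate on which $g$ acts. So the output factorizes. The factor for $g$ is as prescribed, because $p_{2l+1}=p_{2l}/2$ and $p_{2l}=p_{2l-1}$.
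\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}(iii)]
Suppose $(\rho_{xy}(s))\in\cQ$. Dilate the channels of an approximating sequence of strategies, take a weak-$*$ limit of the resulting states, and apply the GNS construction. This gives a possibly infinite-dimensional Hilbert space, a unit vector $\zeta_0$, and unital representations $\pi_x,\pi'_y$ of $\cB(\cO)$, with every $\pi_x$ commuting with every $\pi'_y$, such that
\[
\bra{\zeta_0}\pi_x(m)\pi'_y(m')\ket{\zeta_0}=\Tr\big[\rho_{xy}(s)(m\otimes m')\big].
\]

\emph{Step 1: the relations hold on a subspace.}
Let $\cK$ be the closure of the orbit of $\zeta_0$ under the algebra generated by the $\pi'_y$. An operator that commutes with this algebra and annihilates $\zeta_0$ vanishes on $\cK$. Let $m=\ket o\bra{o'}$ be a matrix unit in the algebra of a register $g\in x$. Put $\kappa=\Pr[o']/\Pr[o]$, with $\kappa=1$ if $o=o'$. Then
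\begin{equation}\label{eq:mirror}
\pi_x(m)\zeta_0=\sqrt\kappa\,\pi'_{\{g\}}(m^*)\zeta_0,
\end{equation}
since the squared norm of the difference can be computed from $\rho_{x,\{g\}}(s)$ and is zero. Hence $\pi_x(m)$ preserves $\cK$, and its restriction to $\cK$ does not depend on $x$.

From now on we work with these restrictions. The state $\varphi=\bra{\zeta_0}\cdot\ket{\zeta_0}$ is faithful on the von Neumann algebra that they generate. For $Y$ in this algebra, \eqref{eq:mirror} gives
\begin{equation}\label{eq:kms}
\varphi(mYm^*)=\kappa^{-1}\varphi(Ym^*m).
\end{equation}
Registers that occur in a common question commute. In particular all variables commute. Any eight variables have the law $\mathbb P_s$ in $\varphi$: ask four of them of each player, and use that $\pi_y$ and $\pi'_y$ agree on $\zeta_0$ for diagonal observables. By faithfulness every constraint holds identically, so a joint measurement of the variables always gives valid inputs. In the same way, the correlation between the questions $\{g\}$ and $\{\vartheta_\nu\}$ identifies the diagonal of a matching with the corresponding function of the type.

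\emph{Step 2: the grid.}
Let $T^0_\nu,T^1_\nu,T^2_\nu$ be the spectral projections of $\vartheta_\nu$. Write $u_\nu$ and $v_\nu$ also for the matrix units $\ket1\bra0$ and $\ket2\bra1$ of these registers. Then
\[
u_\nu^*u_\nu=T^0_\nu+T^2_\nu,\qquad u_\nu u_\nu^*=v_\nu^*v_\nu=T^1_\nu,\qquad v_\nu v_\nu^*=T^2_\nu.
\]
So $U_\nu=u_\nu+v_\nu$ is an isometry with range $I-T^0_\nu$, and $U_1$ commutes with $U_2$ and $U_2^*$. The projections $O^i_\nu=U_\nu^iT^0_\nu(U_\nu^*)^i$ are mutually orthogonal, and $O^i_\nu\le T_\nu^{\vartheta(i)}$. By \eqref{eq:kms}, $\varphi(O^i_\nu)=p_i$. Therefore $\sum_iO^i_\nu=I$.

Let $\cK_0=T^0_1T^0_2\cK$, and let $V_{ij}=U_1^iU_2^j|_{\cK_0}$, an isometry with range $O^i_1O^j_2$. On the operators of our algebra supported in $\cK_0$, the functional $\varphi_0=9\varphi$ is a state. By \eqref{eq:kms},
\begin{equation}\label{eq:weights}
\varphi(V_{ij}YV_{ij}^*)=p_ip_j\,\varphi_0(Y).
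\end{equation}
For any unit vector $\zeta\in\cK_0$, measuring the tile in the states $V_{ij}\zeta$ gives a fractional tiling. Indeed, neighbouring vectors are related by the matching $g$ that joins their cells, and $g$ commutes with $z^g$.

\emph{Step 3: the input is classical.}
Let $O$ be the projection onto ``the lower symbol is marked''. By Lemma~\ref{lem:frac}, its compression to $O^i_1O^j_2$ is the scalar $\delta_{ij}$. Hence $O=\sum_iO^i_1O^i_2$.

Regard the bits $a$ and $b$ as projections. The bit $a$ is a function of $z^{u_2}$ and also a function of $z^{v_2}$. It therefore commutes with $U_2$, with $U_2^*$ and with every $O^j_2$. It also commutes with $O$, and so with $OO^i_2=O^i_1O^i_2$. Shifting by $U_2$ and $U_2^*$ shows that it commutes with every $O^i_1O^j_2$. Thus $\hat a_i=V_{ij}^*aV_{ij}$ is a projection on $\cK_0$ that does not depend on $j$. Likewise $\hat b_j=V_{ij}^*bV_{ij}$ is a projection that does not depend on $i$. From $ab=ba$ we get $\hat a_i\hat b_j=\hat b_j\hat a_i$, and from $aO=bO$ we get $\hat a_i=\hat b_i$. So the $\hat a_i$ commute with each other.

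Put $Y=\sum_l2^{-l}\hat a_{2l-1}$. Each of $e_1,e_2$ is a function of five variables, so \eqref{eq:weights} gives
\[
\frac s9=\varphi(e_1)=\frac19\varphi_0(Y),\qquad\frac{s^2}9=\varphi(e_2)=\frac19\varphi_0(Y^2).
\]
Hence $\varphi_0((Y-s)^2)=0$. Choose a sequence $(a_i)$ in the support of the joint law of the $\hat a_i$ under $\varphi_0$. Then $\operatorname{val}(a)=s$. For every $L$ there is a unit vector $\zeta\in\cK_0$ with $\hat a_i\zeta=a_i\zeta$ for all $i\le L$. By Lemma~\ref{lem:frac} and rule 4, the computation on $(a_i)$ has no halting state in the region $i+j\le L$. As $L$ is arbitrary, the machine never halts, and $s\in Z$.
\end{proof}

\section{The states and their spectral values}\label{sec:yes}

We now define $\psi_s$ and $\phi$ and prove Theorem~\ref{thm:main}(a). Multiply $q$ by a distribution on a finite set, which the channels ignore, so that its entropy is an integer $J>\log\dim\cO$. Consider the record of the experiment with uniform questions,
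\[
\rho(s)=\frac1{|X|^2}\sum_{x,y}\proj x_A\otimes\proj y_B\otimes\proj{xy}_C\otimes\rho_{xy}(s),
\]
where $A$ and $B$ also hold their answers. Purify its three components with mutually orthogonal supports at $D$. This gives a purification
\[
\chi_s=\sqrt{1-s}\,\chi^0+\sqrt{s-s^2}\,\chi^1+s\,\chi^2
\]
in which the $\chi^i$ have real algebraic amplitudes.

The marginals of $\rho(s)$ on $A$ and $B$ are equal and independent of $s$. Let $S_0$ be their entropy, and write their nonzero eigenvalues as $n_i/N$ with $n_i$ and $N$ integers. Let $\lambda$ be the bipartite state whose Schmidt distribution takes the value $1/(Nn_i)$ with multiplicity $n_i^2$ for each $i$. Its entropy is $2\log N-S_0$. Let $\mu$ be the bipartite state with Schmidt distribution $(\frac12,\frac14,\frac14)$. For an integer $M\ge1$ to be chosen below, set
\begin{align}
\psi_s&=\chi_s\otimes\bigotimes_{j=A,B}\big(\lambda_{jD}\otimes\Phi_{jD}(2^J|X|)\big)\otimes\bigotimes_{j=A,B,C}\mu_{jD}^{\otimes2M},\label{eq:psi}\\
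\phi&=\Phi_{AC}(|X|)\otimes\Phi_{BC}(|X|)\otimes\Phi_{AB}(2^J)\otimes\bigotimes_{j=A,B}\Phi_{jD}(N^2)\otimes\bigotimes_{j=A,B,C}\Phi_{jD}(2^{3M}).\label{eq:phi}
\end{align}
Each of $A,B,C$ has the same local entropy in $\psi_s$ as in $\phi$. Applying the bipartite results to the cut between $A$ and the rest gives $R(\psi_s,\phi)\le1$ and $E^*(0,\psi_s,\phi)\le1$. The factors $\mu$ can be turned into EPR pairs, so $\psi_s$ yields a GHZ state deterministically.

For $f\in\Delta(\cS_4)$ of order $\alpha$, write
\[
t=1-\alpha,\qquad\ell=\log f,\qquad\ell_{ij}=\ell(\Phi_{ij}(2)),
\]
and write $F=f^{1/\alpha}$ when $\alpha>0$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For a unit vector $\xi$ we have $0\le\ell(\xi)\le ct$, where $c$ depends only on the dimensions. Moreover $\ell_{ij}\le t\le\ell_{AD}+\ell_{BD}+\ell_{CD}$.
\item[(b)] $f(\xi_1+\dots+\xi_m)\le m^5\max_if(\xi_i)$. If $\alpha>0$, then $f$ is continuous.
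\item[(c)] If $\alpha>0$, then $F(\xi)\ge\|\xi\|^2$. Also $\sum_iF(K_i\xi)\le F(Y^{1/2}\xi)$ whenever the $K_i$ act on one party and $\sum_iK_i^*K_i\le Y$.
\item[(d)] Put $\beta=\alpha/(\alpha+\ell_{ij})$, or $\beta=1$ if $\ell_{ij}=0$. Then $\ell_{ij}\le1-\beta\le t$. A unit vector between $i$ and $j$ with Schmidt distribution $q'$ has $\ell=\ell_{ij}H_\beta(q')$. If $\alpha>0$, then $F(\sum_c\sqrt{q'_c}\ket{cc})=(\sum_c(q'_c)^\beta)^{1/\beta}$ for arbitrary nonnegative weights.
\end{enumerate}
\end{lemma}

\begin{proof}
The normalized GHZ state has $\ell=t$. Enough GHZ states yield any given state, any state yields a product state, one GHZ state yields an EPR pair, and a star of EPR pairs yields a GHZ state. This proves (a).

For (b), let every party apply the contraction $m^{-1/2}\sum_i\bra i$ to the direct sum of the $\xi_i$. The result is $m^{-2}\sum_i\xi_i$, which gives the inequality. Expanding $(\xi+\xi')^{\otimes n}$ then gives
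\[
f(\xi+\xi')^n\le(n+1)^5\max_l\binom nl^5f(\xi)^{n-l}f(\xi')^l.
\]
So $f^{1/5}$ is subadditive. By (a), $f(\xi')=O(\|\xi'\|^{2\alpha})$, and continuity follows.

Part (c) follows from (a) and Theorem~\ref{thm:JV}, after factoring each $K_i$ through $Y^{1/2}$.

The bounds on $\beta$ in (d) follow from (a). The function $m\mapsto f(\sum_{c=1}^m\ket{cc})$ is multiplicative and nondecreasing, so it equals $m^{\alpha+\ell_{ij}}$. If $\alpha=0$, then $f$ is invariant under invertible local maps and we are done. If $\alpha>0$, split the $n$-th tensor power into its polynomially many type classes. By (b) and (c), its value under $F$ is within a polynomial factor of the largest value of a class. That value is $(\sum_c(q'_c)^\beta)^{n/\beta}$, again up to a polynomial factor. Take $n$-th roots.
\end{proof}

Ordinary state merging is approximate, so it does not directly constrain spectral points. The next lemma is a version that does.

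\begin{lemma}\label{lem:merge}
Let $\alpha>0$. Let $\xi$ be a unit vector in which each party $j\in\{A,B,C\}$ holds $\cO_j\otimes\cG_j$, and let $\chi$ be the same vector with all the $\cG_j$ held by $D$. Let $w_j\ge0$. Suppose that for every $n$ there are projections $P_j$ on $(\cO_j\otimes\cG_j)^{\otimes n}$ and $Q_j$ on $\cO_j^{\otimes n}$ such that
\[
\Tr_{\cG_j}(Q_jP_jQ_j)\le2^{nw_j}I,\qquad F\big((I-P_j)\xi^{\otimes n}\big)+F\big((I-Q_j)\xi^{\otimes n}\big)=o\big(F(\xi)^n\big).
\]
Then $\ell(\chi)+\sum_jw_j\ell_{jD}\ge\ell(\xi)$.
\end{lemma}

\begin{proof}
We omit the index $j$ where possible. Put $m=\lceil n2^{nw}\rceil$. Choose vectors $c_1,\dots,c_m\in\cG^{\otimes n}$ with independent entries uniform in $\{\pm1,\pm\mathrm i\}$, independently for the three parties. Set
\[
G=m^{-1/2}\sum_{l=1}^m\ket l\bra{c_l}.
\]
Since $\E\,G^*G=I$, party $D$ can apply the random operator $G_A\otimes G_B\otimes G_C$ as a measurement. It then teleports the three outputs to their owners. Therefore
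\begin{equation}\label{eq:tele}
F(\chi)^n\prod_jm_j^{\ell_{jD}/\alpha}\ge\E\,F\big(G_AG_BG_C\,\xi^{\otimes n}\big).
\end{equation}

Each receiver will decode with $Y^*$, where $Y=GQP$. Conditioned on which entries are real, $Y$ is a sum $\sum_e\pm B_e$ with independent signs, and
\[
\sum_eB_e^*B_e=PQP\le I,\qquad\sum_eB_eB_e^*=m^{-1}I\otimes\Tr_\cG(QPQ)\le I.
\]
For such a series of $d_1\times d_2$ matrices, $\Pr[\|Y\|\ge n]\le(d_1+d_2)\exp(-n^2/2)$ by \cite[Theorem 1.5]{Tro}. The dimensions are $2^{O(n)}$, so $\|Y\|\le n$ with probability tending to one.

Let $L=Y^*G=PQ\,G^*G$. The fourth moments of the entries give, for any $W\ge0$,
\[
\E\,(G^*G-I)W(G^*G-I)\le m^{-1}(\Tr_\cG W)\otimes I.
\]
For $W=QPQ$ the right side is at most $I/n$. In particular $\E\,L^*L\le2I$. Now write
\[
I-L=(I-P)+P(I-Q)+PQ(I-G^*G).
\]
By Lemma~\ref{lem:basic}(b) and (c), $\E\,F((I-L)\xi^{\otimes n})=o(F(\xi)^n)$. Next write
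\[
I-L_AL_BL_C=(I-L_A)+L_A(I-L_B)+L_AL_B(I-L_C).
\]
Independence and $\E\,L^*L\le2I$ give $\E\,F((I-L_AL_BL_C)\xi^{\otimes n})=o(F(\xi)^n)$ in the same way.

By Markov's inequality and Lemma~\ref{lem:basic}(b), with probability tending to one we have $F(L_AL_BL_C\,\xi^{\otimes n})\ge2^{-5/\alpha}F(\xi)^n$. When also $\|Y_j\|\le n$ for all $j$, the operators $Y_j^*/n$ are local contractions. In that case
\[
F\big(G_AG_BG_C\,\xi^{\otimes n}\big)\ge n^{-6}\,2^{-5/\alpha}F(\xi)^n.
\]
Insert this in \eqref{eq:tele}, take $n$-th roots and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop:second}
There is a constant $c_1$ such that, for all $s\in Z$ and all $f\in\Delta(\cS_4)$,
\begin{equation}\label{eq:second}
\ell(\chi_s)+(\ell_{AD}+\ell_{BD})(\log|X|+J-S_0)\ge(\ell_{AC}+\ell_{BC})\log|X|+J\ell_{AB}-c_1t^2.
\end{equation}
\end{proposition}

\begin{proof}
For $t\ge\frac12$ this follows from Lemma~\ref{lem:basic}(a), since the left side is nonnegative. Assume $t<\frac12$. Constants in $O(\cdot)$ will not depend on $s$, $f$ or the truncation below.

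Let $q'$ be the normalized restriction of $q$ to a large finite set, and let $\tau'$ be the corresponding state between $A$ and $B$. Start from
\[
\Phi_{AC}(|X|)\otimes\Phi_{BC}(|X|)\otimes\tau'.
\]
Parties $A$ and $B$ measure their halves of the first two factors to obtain $x$ and $y$, keep these, and apply the channels of Proposition~\ref{prop:corr}(ii). Party $C$ measures $(x,y)$. Dilate these three local channels to isometries with output spaces $\cO_j$ and environments $\cG_j$. Call the resulting vector $\xi$. Its marginal $\rho'$ on the outputs tends to $\rho(s)$ as the finite set grows. The vector $\chi$ of Lemma~\ref{lem:merge} purifies $\rho'$.

Let $\beta\in[\frac12,1]$ be the order that Lemma~\ref{lem:basic}(d) assigns to the pair $AB$. Then
\begin{equation}\label{eq:xi}
\ell(\xi)=(\ell_{AC}+\ell_{BC})\log|X|+\ell_{AB}H_\beta(q'),\qquad1\le F(\xi)\le1+O(t).
\end{equation}

We choose the projections. For $C$, let $P$ be the support projection and let $Q=I$. This allows $w_C=0$.

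For $j\in\{A,B\}$, let $P$ project onto the eigenvalues of the marginal of $\xi^{\otimes n}$ at $j$ that are at least $2^{-nh}$. By Lemma~\ref{lem:basic}(d), the ratio $F((I-P)\xi^{\otimes n})/F(\xi)^n$ is the $(1/\beta)$-th power of a tail probability for $n$ samples from the distribution proportional to $(q')^\beta$. It tends to zero if
\[
h>\log|X|+h_{q'}(\beta),\qquad\text{where}\quad h_{q'}(\beta)=-\frac{\sum_c(q'_c)^\beta\log q'_c}{\sum_c(q'_c)^\beta}\ge H_1(q').
\]
Let $Q$ project onto the eigenvalues of $(\rho'_j)^{\otimes n}$ that are at most $2^{-nh'}$. For $\kappa>0$ we have $I-Q\le(2^{\kappa h'}(\rho'_j)^\kappa)^{\otimes n}$. By Lemma~\ref{lem:basic}(c),
\[
F\big((\rho'_j)^{\kappa/2}\xi\big)\le F(\xi)-\big(1-\Tr(\rho'_j)^{1+\kappa}\big)=F(\xi)-\kappa S(\rho'_j)\ln2+o(\kappa)
\]
as $\kappa\to0$, where $S$ is the von Neumann entropy. Choosing $\kappa$ small shows that $F((I-Q)\xi^{\otimes n})=o(F(\xi)^n)$ whenever $h'<S(\rho'_j)/F(\xi)$.

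Finally, $\Tr_\cG P\le2^{nh}(\rho'_j)^{\otimes n}$, so $\Tr_\cG(QPQ)\le2^{n(h-h')}I$. The number $h-h'$ is positive for a large truncation, because $J>\log\dim\cO$. Lemma~\ref{lem:merge} now gives
\[
\ell(\chi)+\sum_{j=A,B}\ell_{jD}\Big(\log|X|+h_{q'}(\beta)-\frac{S(\rho'_j)}{F(\xi)}\Big)\ge\ell(\xi).
\]

Remove the truncation. By continuity of $f$, applied to canonical purifications, $\ell(\chi)\to\ell(\chi_s)$. Also $S(\rho'_j)\to S_0$ and $h_{q'}(\beta)\to h_q(\beta)$. Since $\sum_cq_c^\beta$ converges for all $\beta>0$, the function $h_q$ is smooth. So $h_q(\beta)=J+O(t)$. Together with \eqref{eq:xi}, $H_\beta(q)\ge J$ and $\ell_{jD}\le t$, this proves \eqref{eq:second}.
\end{proof}

The factors $\mu$ in \eqref{eq:psi} are there to absorb the error $c_1t^2$ without changing any entropy.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For the Schmidt distribution of $\mu$ and $0\le\beta<1$,
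\[
H_\beta=\frac32+\frac1{1-\beta}\log\cosh\frac{(1-\beta)\ln2}2\ge\frac32+c_2(1-\beta),
\]
with an absolute constant $c_2>0$. Lemma~\ref{lem:basic}(d) gives
\[
\ell(\mu_{jD})\ge\tfrac32\ell_{jD}+c_2\ell_{jD}^2,\qquad\ell(\lambda_{jD})\ge(2\log N-S_0)\ell_{jD}.
\]
Insert these bounds and \eqref{eq:second} into \eqref{eq:psi} and \eqref{eq:phi}. For $s\in Z$ we obtain
\[
\ell(\psi_s)-\ell(\phi)\ge2Mc_2\sum_{j=A,B,C}\ell_{jD}^2-c_1t^2\ge\Big(\frac{2Mc_2}3-c_1\Big)t^2.
\]
Fix $M\ge3c_1/(2c_2)$. Then $\psi_s\gtrsim\phi$ by Theorem~\ref{thm:JV}, and hence $E^*(0,\psi_s,\phi)=1$.

For $R$ we use ordinary state merging \cite{HOW}. A system $\cG$ can be transferred by LOCC to the holder of $\cO$, with vanishing error and preserving the global pure state, at the cost of $S(\cG\cO)-S(\cO)$ EPR pairs per copy. Apply this to the vectors $\chi$ and $\xi$ in the proof of Proposition~\ref{prop:second}. The cost is $\log|X|+H_1(q')-S(\rho'_j)$ for $j=A,B$, and zero for $C$.

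Let $\cE$ be as in Theorem~\ref{thm:V}. It is continuous and monotone under such conversions. On a bipartite state it equals the entanglement entropy times its value on the corresponding EPR pair. Removing the truncation therefore gives \eqref{eq:second} with $\cE$ in place of $\ell$ and no error term. It follows that $\cE(\psi_s)\ge\cE(\phi)$, and so $R(\psi_s,\phi)=1$.
\end{proof}

\section{The converse}\label{sec:no}

In this section $s\notin Z$, and we prove Theorem~\ref{thm:main}(b). By Proposition~\ref{prop:corr}(iii), a linear functional separates $(\rho_{xy}(s))$ from $\cQ$. After rescaling, we obtain operators $0\le\mathsf G_{xy}\le I$ on $\cO\otimes\cO$ and numbers $v\ge0$ and $\epsilon>0$ with the following property. For uniform questions, the expected \emph{score} $\E_{x,y}\Tr(\mathsf G_{xy}\rho_{xy})$ is at most $v$ on $\cQ$, and at least $v+4\epsilon$ for $(\rho_{xy}(s))$.

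For $\bx,\by\in X^n$, let $T_{\bx\by}$ be the projection onto the event that measuring $\mathsf G_{x_ly_l}$ on the $l$-th pair of answers, for all $l$, gives mean score at least $v+3\epsilon$. The first lemma is a threshold form of parallel repetition. Its proof follows \cite{ChS,JPY}, with the moment argument of \cite{IK}.

\begin{lemma}\label{lem:rep}
There is $c_0>0$ such that, for large $n$, every strategy with questions in $X^n$ and answers in $\cO^{\otimes n}$ passes the test $T_{\bx\by}$ with probability at most $2^{-c_0n}$, on average over uniform independent $\bx,\by$.
\end{lemma}

\begin{proof}
Purify the strategy. Each player holds two coherent copies of the uniform question string, the answers, and an environment. Fix a set $I$ of $m\le n/2$ coordinates. Measure the questions in $I$, and measure the answers in $I$ in an eigenbasis of the corresponding $\mathsf G_{x_ly_l}$. There are at most $d^m$ outcomes $e$, where $d=(|X|\dim\cO)^2$. Outcome $e$ has some probability $p_e$ and leaves a pure state $\Theta_e$.

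Consider the marginal on one copy of $A$'s remaining questions and all of $B$'s remaining registers. Averaged over $e$, the questions are uniform and independent of $B$. Suppose $p_e\ge2^{-\eta n}$. Then the marginal of $\Theta_e$ has relative entropy at most $\eta n$ from this average. By strong subadditivity,
\[
\sum_{l\notin I}\big(\log|X|-S(x_l|B)_{\Theta_e}\big)\le\eta n,
\]
and the same holds with the players exchanged. Let $\Delta_l$ be the sum of the two terms for coordinate $l$. The average of $\Delta_l$ over $l\notin I$ is at most $4\eta$.

Let $P_x$ and $P'_y$ project the $l$-th questions onto $x$ and $y$. By Pinsker's inequality and Uhlmann's theorem, there are local unitaries $U_x$ and $U'_y$ with
\[
\big\|\sqrt{|X|}\,P_x\Theta_e-U_x\Theta_e\big\|+\big\|\sqrt{|X|}\,P'_y\Theta_e-U'_y\Theta_e\big\|=O(\Delta_l^{1/4}),
\]
where the constant depends only on $|X|$. The two players' operators commute, so $|X|P_xP'_y\Theta_e$ is within $O(\Delta_l^{1/4})$ of $U_xU'_y\Theta_e$. Applying $U_x$ and $U'_y$ to $\Theta_e$ and returning the $l$-th answers is a single-copy strategy. Hence the expected score of coordinate $l$, given $e$, is at most $v+O(\Delta_l^{1/4})$. Fix $\eta>0$ so small that the average of this bound over $l\notin I$ is at most $v+\epsilon$.

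Let $z_m$ be the expected product of the scores on a uniformly random set of $m$ coordinates. The outcomes with $p_e<2^{-\eta n}$ have total probability at most $d^m2^{-\eta n}$. Therefore
\[
z_{m+1}\le(v+\epsilon)z_m+d^m2^{-\eta n}.
\]
Take $m=\lfloor\eta'n\rfloor$, where $0<\eta'<\epsilon$ and $(d/\epsilon)^{\eta'}<2^\eta$. Then $z_m\le2(v+\epsilon)^m$ for large $n$. If the test is passed, the product over a random $m$-set has mean at least $(v+3\epsilon-m/n)^m\ge(v+2\epsilon)^m$. So the probability of passing is at most $2\big((v+\epsilon)/(v+2\epsilon)\big)^m$.
\end{proof}

Put $\delta=c_0/32$. For $j=A,B,C$, let $S_j$ be the common local entropy of $\psi_s$ and $\phi$. Let $\gamma\le\delta/(2\max_jS_j)$; we will decrease it at the end. By discarding outputs we may assume $m=\lceil(1-\gamma)n\rceil$. After adjoining $n-m$ untouched copies of $\phi$, it suffices to bound conversions from
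\[
\Psi=\psi_s^{\otimes n}\otimes\phi^{\otimes(n-m)}\quad\text{to}\quad\phi^{\otimes n}.
\]
Let $\Pi_j$ project onto the eigenvalues of the marginal $\Psi_j$ that are at least $1/D_j$, where $D_j=2^{n(S_j+\delta)}$. Its rank is at most $D_j$. On the $n$ copies of $\rho(s)$, define the projection
\[
T=\sum_{\bx,\by}\proj\bx_A\otimes\proj\by_B\otimes\proj{\bx\by}_C\otimes T_{\bx\by}.
\]
By Hoeffding's inequality there is $c_3>0$, independent of $\gamma$, such that
\begin{equation}\label{eq:typ}
\|(I-T)\Psi\|\le2^{-c_3n},\qquad\|(I-\Pi_j)\Psi\|\le2^{-c_3n}.
\end{equation}

The next lemma says that the test cannot be passed by local operations on the target. The point is that the parties lack the room to choose their own questions.

\begin{lemma}\label{lem:triangle}
For $j=A,B,C$, let $W_j$ be a contraction from $j$'s space in $\phi^{\otimes n}$ into the range of $\Pi_j$. Then, for large $n$,
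\[
\|T(W_A\otimes W_B\otimes W_C)\phi^{\otimes n}\|^2\le9\cdot2^{-8\delta n}.
\]
\end{lemma}

\begin{proof}
Trace out $D$. Let $A_0$ and $B_0$ be the halves of $\Phi_{AC}(|X|)^{\otimes n}$ and $\Phi_{BC}(|X|)^{\otimes n}$ held by $A$ and $B$. The other registers of $A$ and $B$ are in a state $\theta$ that is independent of $A_0B_0C$ and has maximally mixed marginals. When $C$ applies $W_C$ and finds $(\bx,\by)$, it leaves $A_0B_0$ in a subnormalized state $\varrho_{\bx\by}$. These satisfy $\sum_{\bx,\by}\varrho_{\bx\by}\le|X|^{-2n}I$. The quantity to be bounded is
\[
\sum_{\bx,\by}\Tr\big[(\varrho_{\bx\by}\otimes\theta)M_{\bx\by}\big],\qquad M_{\bx\by}=(W_A\otimes W_B)^*\big(\proj\bx\otimes\proj\by\otimes T_{\bx\by}\big)(W_A\otimes W_B).
\]

The marginal $\Psi_A$ is block diagonal in $\bx$, and each block has trace $|X|^{-n}$. So each block of $\Pi_A$ has rank at most $D_A|X|^{-n}$. Let $\mathsf A_\bx$ be the effect on $A_0$ obtained by averaging $W_A^*\proj\bx W_A$ over $\theta_A$. Since $\theta_A$ is maximally mixed in dimension $2^{nS_A}|X|^{-n}$, we get $\Tr\mathsf A_\bx\le2^{\delta n}$. Put $\kappa=2^{-8\delta n}$, and let $E_\bx$ project onto the eigenvalues of $\mathsf A_\bx$ above $\kappa$. Its rank is at most $2^{9\delta n}$. Define $E'_\by$ on $B_0$ in the same way.

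Pinch $\varrho_{\bx\by}$ with the three projections
\[
(I-E_\bx)\otimes I,\qquad E_\bx\otimes(I-E'_\by),\qquad E_\bx\otimes E'_\by.
\]
This costs a factor of at most three. The first two parts each contribute at most $\kappa\Tr\varrho_{\bx\by}$, so at most $2\kappa$ in total. The third part is at most $|X|^{-2n}E_\bx\otimes E'_\by$.

Now consider the following strategy with shared state $\theta$. On question $\bx$, player $A$ prepares the normalized projection $E_\bx$ on $A_0$, applies $W_A$, and returns the answer registers. Player $B$ does likewise. They answer arbitrarily if the projection is zero or the contraction fails. By Lemma~\ref{lem:rep}, the third parts contribute at most $2^{18\delta n}2^{-c_0n}\le\kappa$ in total. The sum is therefore at most $9\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Lambda$ have Kraus operators $K=K_A\otimes K_B\otimes K_C\otimes K_D$. The seminorm
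\[
\mathsf a(\Theta)=\Big(\sum_K|\bra{\phi^{\otimes n}}K\ket\Theta|^2\Big)^{1/2}
\]
is at most $\|\Theta\|$, and we must bound $\mathsf a(\Psi)^2$. By \eqref{eq:typ}, at an additive cost of $4\cdot2^{-c_3n}$ we may replace $\Psi$ by $T\Psi$ and each $K_j$ by $K_j\Pi_j$, for $j=A,B,C$. The map remains trace nonincreasing.

Discard zero Kraus operators. Move scalar factors into $K_D$ so that $\Tr K_j^*K_j=D_j$ for $j=A,B,C$. Evaluating the map on the subnormalized product state $\bigotimes_j(\Pi_j/D_j)\otimes\Psi_D$ gives
\begin{equation}\label{eq:helper}
\sum_K\|K_D\Psi\|^2\le1.
\end{equation}

For each $K$, let $E_j$ project onto the eigenvalues of $K_jK_j^*$ above $2^{2\delta n}$. Its rank is at most $2^{n(S_j-\delta)}$. The marginal of $\phi^{\otimes n}$ at $j$ is maximally mixed, so $\|E_j\phi^{\otimes n}\|\le2^{-\delta n/2}$. The operators
\[
W_j=2^{-\delta n}K_j^*(I-E_j)
\]
satisfy the hypothesis of Lemma~\ref{lem:triangle}. Split $\phi^{\otimes n}$ into $\prod_j(I-E_j)\phi^{\otimes n}$ and a remainder. Since $T$ commutes with $K_D$, we obtain
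\begin{align*}
|\bra{\phi^{\otimes n}}KT\ket\Psi|&\le3\cdot2^{-\delta n/2}\|KT\Psi\|+2^{3\delta n}\,\|T(W_A\otimes W_B\otimes W_C)\phi^{\otimes n}\|\,\|K_D\Psi\|\\
&\le3\cdot2^{-\delta n/2}\|KT\Psi\|+3\cdot2^{-\delta n}\|K_D\Psi\|.
\end{align*}
Take the $\ell^2$ norm over $K$ and use \eqref{eq:helper}. For the original map this gives
\[
\mathsf a(\Psi)\le4\cdot2^{-c_3n}+3\cdot2^{-\delta n/2}+3\cdot2^{-\delta n}.
\]
Decreasing $\gamma$ below $\min(2c_3,\delta)$ yields $\mathsf a(\Psi)^2\le2^{-\gamma n}$ for all large $n$.
\end{proof}

\end{document}
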